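# ON BLOCK-ITERATIVE PROJECTION METHODS WITH RELAXATION PARAMETERS LARGER THAN TWO

Claude

*Autonomous unpublished manuscript*

Block-iterative projection methods for consistent convex feasibility problems are analyzed when the relaxation parameters may stay above 2. For finite-dimensional almost simultaneous procedures with slowly varying weights, and sets in which no two outer normals form an obtuse angle (half-spaces, for instance), the classical bound $2/\rho$ is raised to $3/\rho$. Here $\rho\le1$ is a spectral constant, and the number 3 is best possible. The relaxation sequences which guarantee convergence for all weights whenever the intersection has interior points are determined. For weights and relaxation parameters bounded away from zero, the finite-dimensional problems which admit a bound above 2 are characterized.

KEY WORDS: Convex feasibility problem, block-iterative projection method, overrelaxation, linear inequalities, obtuse cone, recession cone.

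## 1. INTRODUCTION

Let $\{Q_i\mid i\in I\}$ be finitely many closed convex subsets of a real Hilbert space $X$, with orthogonal projections $P_i$. We assume throughout that $Q=\bigcap_{i\in I}Q_i$ is nonempty. The block-iterative projection (BIP) algorithm of Aharoni and Censor [1] looks for a point of $Q$ by the iteration

$$x^{k+1}=x^k+\lambda_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k),\qquad k=0,1,\dots\tag{1.1}$$

The numbers $\lambda_k\ge0$ are the *relaxation parameters*. Each $w_k$ is a *weight function*, that is, a nonnegative function on $I$ with sum 1. The procedure is *almost simultaneous* if some subsequence of $\{w_k\}$ tends to a weight function with positive values.

Butnariu and Censor [5, Theorem 4.4] proved that, in finite dimension, such a procedure converges to a point of $Q$ if $0<\liminf\lambda_k\le\limsup\lambda_k<2$. When $\operatorname{Int}(Q)\neq\emptyset$, they weakened the last inequality to $\lambda_k\le2$ for large $k$. Extensions to Hilbert space and to more general controls, such as [3, 6, 17], keep the parameters in $[0,2]$.

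Several ways of taking longer steps are known. For constant weights, (1.1) is a gradient method with a Lipschitz constant $\rho\le1$ (see 2.2), and this yields the bound $2/\rho$; compare [7]. Extrapolated methods [8, 16] compute from $x^k$ a range of parameters for which no distance to a point of $Q$ increases. Random parameters may exceed 2 if the mean of $\lambda_k(2-\lambda_k)$ is positive [9]. Long gradient steps can be interlaced with short ones [2, 11]. Finitely convergent methods add a small length to each projection step [13]. To our knowledge, none of these results covers a constant parameter larger than $2/\rho$.

In this note we extend the theorem of [5] past the value 2 in three ways.

First, suppose that any two outer normals of the same set form an angle of at most $\theta\in[\pi/2,\pi]$, and that $w_{k+1}(i)/w_k(i)\to1$. Then the bound 2 can be replaced by $\Lambda(\theta)/\rho$, where

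$$\Lambda(\theta)=1+\frac1{\sin^2(\theta/2)}$$

(Theorem 4.1). For linear inequalities, orthants, second-order cones and semidefinite cones this gives $3/\rho\ge3$. The constant 3 cannot be increased, even for three linear inequalities in the plane. The iterates may now move away from points of $Q$, so the proof needs a substitute for Fejér monotonicity. This is supplied in Section 3.

Second, let $\operatorname{Int}(Q)\ne\emptyset$ and put $\mu_k=\max\{1,\lambda_k-1\}$. With no additional assumption on the sets or the weights, and in any Hilbert space, the requirement $\lambda_k\le2$ can be replaced by

$$\sum_{n=1}^\infty\frac1{\mu_{k_1}\mu_{k_2}\cdots\mu_{k_n}}=\infty\quad\text{for every sequence }k_1<k_2<\cdots.\tag{1.2}$$

This condition is also necessary for a guarantee that covers all such problems and all almost simultaneous weights (Theorem 4.5). The sequence $\lambda_k=2+\gamma/(k+1)$, $\gamma\ge 0$, satisfies it exactly when $\gamma\le1$.

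Third, in finite dimension and for weights and parameters bounded away from zero, we find the exact geometric conditions (Theorem 4.6). Condition (1.2) suffices if and only if no hyperplane contains all the sets. A fixed bound above 2 is available if and only if their recession cones span $X$.

## 2. PRELIMINARIES

**2.1** For a weight function $w$ we write

$$u_i(x)=x-P_ix,\qquad g_w(x)=\sum_iw(i)u_i(x),\qquad f_w(x)=\sum_iw(i)\|u_i(x)\|^2 .$$

A step of (1.1) applies the *transfer operator* $\mathbf T_w^\lambda x=x-\lambda g_w(x)$. The projections satisfy

$$\langle u_i(x),P_ix-y\rangle\ge0,\qquad(y\in Q_i).\tag{2.1}$$

For $z\in Q$, expanding the square gives

$$\|\mathbf T_w^\lambda x-z\|^2=\|x-z\|^2-2\lambda f_w(x)+\lambda^2\|g_w(x)\|^2-2\lambda\sum_iw(i)\langle u_i(x),P_ix-z\rangle,\tag{2.2}$$

and every inner product in the last sum is nonnegative. We also have

$$f_w(x)=\|g_w(x)\|^2+\sum_iw(i)\|u_i(x)-g_w(x)\|^2.\tag{2.3}$$

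**2.2** The vectors $u_i(x)$, $x\in X$, are the *outer normals* of $Q_i$. Let $\Pi_i$ be the orthogonal projection onto their closed linear span, and put

$$\rho(w)=\Big\|\sum_iw(i)\Pi_i\Big\|\le1 .$$

For half-spaces with unit normals $n_i$, this is the largest eigenvalue of $\sum_iw(i)n_in_i^T$. If each $v_i$ lies in the range of $\Pi_i$, then

$$\Big\|\sum_iw(i)v_i\Big\|^2\le\rho(w)\sum_iw(i)\|v_i\|^2.\tag{2.4}$$

Indeed, $v=\sum_iw(i)v_i$ satisfies $\|v\|^2=\sum_iw(i)\langle v_i,\Pi_iv\rangle$ and $\sum_iw(i)\|\Pi_iv\|^2\le\rho(w)\|v\|^2$, so the Cauchy–Schwarz inequality applies.

**2.3** Let $\theta\in[\pi/2,\pi]$. We say that a set has *aperture at most* $\theta$ if $\langle u,v\rangle\ge\|u\|\|v\|\cos\theta$ for all its outer normals $u,v$. Since $\cos\theta\le0$, this implies

$$\langle u,v\rangle\ge\tfrac12(\|u\|^2+\|v\|^2)\cos\theta=\big(\tfrac12\|u-v\|^2+\langle u,v\rangle\big)\cos\theta .$$

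Hence

$$\langle u,v\rangle\ge-\kappa\|u-v\|^2,\qquad\kappa=\frac{-\cos\theta}{2(1-\cos\theta)}=\frac{3-\Lambda(\theta)}4\ge0.\tag{2.5}$$

Every set has aperture at most $\pi$, and $\Lambda(\pi)=2$. Sets of aperture at most $\pi/2$ will be called *obtuse*, after the obtuse cones of Goffin [10]; see also [4]. For them $\Lambda=3$.

Half-spaces are obtuse. So is every closed convex set $C$ with $C+K\subseteq C$ for a self-dual cone $K$, because its outer normals lie in $-K$. The epigraph of a convex function with Lipschitz constant $\ell\ge1$ has aperture at most $2\arctan\ell$, which gives $\Lambda=2+\ell^{-2}$.

**2.4** The following standard argument reduces convergence to summability.

PROPOSITION *Let $\{\lambda_k\}$ be bounded and let $\sum_kf_{w_k}(x^k)<\infty$.*

*i) If $X$ is finite-dimensional and the procedure is almost simultaneous, then $\{x^k\}$ converges to a point of $Q$.*

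*ii) If $\liminf_kw_k(i)>0$ for all $i$, then $\{x^k\}$ converges weakly to a point of $Q$.*

*Proof* By (2.2) and (2.3), $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\lambda_k^2f_{w_k}(x^k)$. Thus $\|x^k-z\|$ converges for every $z\in Q$. In case (i), all the $u_i(x^k)$ tend to zero along a subsequence. Some cluster point therefore lies in $Q$, and we take it for $z$. In case (ii), all the $u_i(x^k)$ tend to zero, so every weak cluster point lies in $Q$. Together with the convergence of the distances $\|x^k-z\|$, this gives weak convergence by Opial's lemma [15]. ■

**2.5** Condition (1.2) will be used in the following form.

PROPOSITION *Assume (1.2). Then $\mu_k\to1$. Moreover, let $r>0$ and $R_k\ge0$, and suppose that for all large $k$*

$$R_{k+1}>R_k\quad\text{implies}\quad R_{k+1}\le\mu_kR_k-r .$$

*Then $\{R_k\}$ is bounded.*

*Proof* A subsequence with $\mu_{k_n}\ge1+\varepsilon$ would make the series (1.2) converge, so $\mu_k\to1$. Suppose that $R_{k+1}>R_k$ infinitely often, and list all sufficiently large such indices as $k_1<k_2<\cdots$. Then $R_{k_{n+1}}\le R_{k_n+1}\le\mu_{k_n}R_{k_n}-r$. Dividing by $\mu_{k_1}\cdots\mu_{k_n}$ and summing bounds the series (1.2) by $R_{k_1}/r$, a contradiction. So $\{R_k\}$ is eventually nonincreasing. ■

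## 3. A DESCENT PROPERTY OF THE TRANSFER OPERATOR

**3.1** In this section all the sets have aperture at most $\theta$, and $\Lambda=\Lambda(\theta)\in[2,3]$. Fix $z\in Q$ and $\rho>0$, and define

$$L_w(x)=\rho\|x-z\|^2+\frac{\Lambda^2}{2\rho}\|g_w(x)\|^2-\frac\Lambda2f_w(x).\tag{3.1}$$

Potentials built from a distance, a gradient and a function value are familiar in the study of gradient methods [18]. Here the function value enters with a negative sign. Nevertheless, (2.1) gives $f_w(x)\le\langle g_w(x),x-z\rangle\le\|g_w(x)\|\|x-z\|$, and minimizing over $\|g_w(x)\|$ shows that

$$L_w(x)\ge\tfrac78\rho\|x-z\|^2.\tag{3.2}$$

**3.2** THEOREM *Let $\rho(w)\le\rho$ and $\tau=\rho\lambda\in\,]0,\Lambda[$. Put $c(\tau)=\min\{\tau,(\Lambda-\tau)^2/\Lambda\}$. Then, for every $x\in X$,*

$$L_w(\mathbf T_w^\lambda x)\le L_w(x)-c(\tau)f_w(x)\qquad\text{and}\qquad f_w(\mathbf T_w^\lambda x)\le16f_w(x).\tag{3.3}$$

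*Proof* Let $x'=\mathbf T_w^\lambda x$. Write $u_i,g$ for the values of $u_i(\cdot),g_w(\cdot)$ at $x$, and use primes for values at $x'$. Set

$$F=f_w(x),\qquad G=\|g\|^2/\rho,\qquad Y=\langle g,g'\rangle/\rho,$$

$$N=\sum_iw(i)\|u_i-u_i'\|^2,\qquad Z=\sum_iw(i)\langle u_i,u_i-u_i'\rangle .$$

Then $F'=F-2Z+N$. From (2.4),

$$G\le F,\qquad G+G'-2Y\le N.\tag{3.4}$$

We have $P_ix-P_ix'=\lambda g-(u_i-u_i')$. By (2.1), this vector has a nonnegative inner product with $u_i$ and a nonpositive one with $u_i'$. Taking weighted sums yields

$$\tau G\ge Z,\qquad\tau Y\le Z-N.\tag{3.5}$$

Since $F-Z=\sum_iw(i)\langle u_i,u_i'\rangle$, inequality (2.5) gives

$$U:=F-Z+\kappa N\ge\max\{0,F-Z\}.\tag{3.6}$$

Let $E=L_w(x')-L_w(x)$. We apply (2.2) and (3.4), then (3.5), and finally the relations $(\Lambda-1)/2=1-2\kappa$ and $\Lambda\kappa\ge\tau\kappa$:

$$\begin{aligned}
E&\le\tau^2G-2\tau F+\frac{\Lambda^2}2(N+2Y-2G)-\frac\Lambda2(N-2Z)\\
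&=-(\Lambda^2-\tau^2)G+\Lambda^2Y-2\tau F+\Lambda Z+\frac{\Lambda(\Lambda-1)}2N\\
&\le(\Lambda+\tau)Z-2\tau F-\Big(\frac{\Lambda^2}\tau-\frac{\Lambda(\Lambda-1)}2\Big)N\\
&\le-2\tau U+(\Lambda-\tau)\Big(Z-\frac\Lambda\tau N\Big).
\end{aligned}\tag{3.7}$$

*Case 1* If $Z\le0$, then (3.6) and (3.7) give $E\le-2\tau F$.

*Case 2* Let $Z>0$ and put $t=\tau/\Lambda$. Expanding $\sum_iw(i)\|u_i-u_i'-tu_i\|^2\ge0$ gives $N\ge2tZ-t^2F$. Therefore

$$E\le-2\tau\max\{0,F-Z\}+(\Lambda-\tau)(tF-Z).$$

As a function of $Z$, the right-hand side is affine on $[0,F]$ and decreasing on $[F,\infty[$. At $Z=0$ it is at most $-\tau F$. At $Z=F$ it equals $-(\Lambda-\tau)^2F/\Lambda$. This proves the first inequality in (3.3).

Finally, (3.5) and (3.4) give $N\le\tau(G-Y)=\tau\langle g,g-g'\rangle/\rho\le\tau\sqrt{GN}$. Thus $\sqrt N\le3\sqrt F$, and $\sqrt{F'}\le\sqrt F+\sqrt N\le4\sqrt F$. ■

**3.3** A small change of the weights has a small effect on $L_w$.

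PROPOSITION *Let $w$ be positive with $\rho(w)\le\rho$. If $|\tilde w(i)-w(i)|\le\delta w(i)$ for all $i$, where $\delta\le1$, then $L_{\tilde w}\le L_w+15\delta f_w$.*

*Proof* By (2.4), $\|g_{\tilde w}-g_w\|^2\le\rho\delta^2f_w$ and $\|g_w\|^2\le\rho f_w$. Hence $\|g_{\tilde w}\|^2\le\|g_w\|^2+3\rho\delta f_w$. Also $f_{\tilde w}\ge(1-\delta)f_w$. It remains to note that $3\Lambda^2/2+\Lambda/2\le15$. ■

## 4. A CONVERGENCE ANALYSIS BEYOND THE BOUND TWO

**4.1** We call the weights *slowly varying* if they are eventually positive and $w_{k+1}(i)/w_k(i)\to1$ for every $i$. Weights which converge to a positive weight function are both slowly varying and almost simultaneous.

THEOREM *Let all the sets $Q_i$ have aperture at most $\theta\in[\pi/2,\pi]$, and let the weights be slowly varying. Let $\rho>0$ satisfy $\rho(w_k)\le\rho$ for all large $k$; the choice $\rho=1$ is always possible. Assume that*

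$$0<\liminf_{k\to\infty}\lambda_k\le\limsup_{k\to\infty}\lambda_k<\frac{\Lambda(\theta)}\rho.\tag{4.1}$$

*Then, for every initial point:*

*a) If $X$ is finite-dimensional and the procedure is almost simultaneous, $\{x^k\}$ converges to a point of $Q$.*

*b) If $X$ is arbitrary and $\liminf_kw_k(i)>0$ for all $i$, $\{x^k\}$ converges weakly to a point of $Q$.*

*In particular, for obtuse sets the upper bound in (4.1) is $3/\rho$.*

*Proof* By (4.1), there is $c>0$ with $c(\rho\lambda_k)\ge c$ for all large $k$. Put $\delta_k=\max_i|w_{k+1}(i)/w_k(i)-1|$. For large $k$, Proposition 3.3 and Theorem 3.2 give

$$L_{w_{k+1}}(x^{k+1})\le L_{w_k}(x^{k+1})+15\delta_kf_{w_k}(x^{k+1})\le L_{w_k}(x^k)-(c-240\delta_k)f_{w_k}(x^k).$$

Since $\delta_k\to0$ and $L_w\ge0$, the series $\sum_kf_{w_k}(x^k)$ converges. Proposition 2.4 completes the proof. ■

**4.2** The constant 3 is best possible.

*Example* Let $H=\{x\in\mathbb R^3\mid x_1+x_2+x_3=0\}$, let $s\ge0$, and take $x^0=(1+s)(1,-1,0)$. All weights below are constant and equal.

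i) Let $X=H$ and $Q_i=\{x\in H\mid x_i\le s\}$, $i=1,2,3$. These are half-planes, and $\rho(w)=1/2$. Only the first constraint is violated at $x^0$, and $g_w(x^0)=\frac16(2,-1,-1)$.

ii) Let $X=\mathbb R^3$ and $Q_1=\{x\mid x_1,x_2,x_3\le s\}$, and let $Q_2$ be the mirror image of $Q_1$ in $H$. Both sets are obtuse, and $\rho(w)=1$. Now $g_w(x^0)$ is the projection of $(1,0,0)$ onto $H$, namely $\frac13(2,-1,-1)$.

In both cases the constant parameter $\lambda=3(1+s)/\rho(w)$ gives $x^1=(1+s)(-1,0,1)$. This is a cyclic permutation of $x^0$, so by symmetry the sequence has period 3. Thus convergence can fail for every value $\lambda\rho(w)\ge3$. For $s>0$ the set $Q$ even has interior points.

**4.3** Neither slow variation nor consistency can be omitted. Let $X=\mathbb R$ and $2<\lambda<3$.

For $Q_1=\,]-\infty,0]$ and $Q_2=[0,\infty[$, let the weights alternate between $(2/\lambda,1-2/\lambda)$ and $(1-2/\lambda,2/\lambda)$. Then $x^0=1$ gives $x^k=(-1)^k$.

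For the disjoint sets $]-\infty,-1]$ and $[1,\infty[$ with equal weights, the points $\pm\lambda/(4-\lambda)$ form a cycle.

**4.4** For $\pi/2<\theta<\pi$ we do not claim that $\Lambda(\theta)$ is optimal. However, its excess $\cot^2(\theta/2)$ over 2 cannot be more than doubled. To see this, take the wedges

$$Q_\pm=\{x\in\mathbb R^2\mid |x_1|\sin(\theta/2)\pm x_2\cos(\theta/2)\le0\}$$

with equal weights. They have aperture $\theta$, and $\rho(w)=1$. On the first axis $g_w(x)=\sin^2(\theta/2)\,x$, so the parameter $\lambda=2+2\cot^2(\theta/2)$ maps $x$ to $-x$.

**4.5** We now drop all assumptions on apertures and on the variation of the weights. The use of an inscribed ball in the next proof is classical for $\lambda_k\le2$; see [3, 14].

THEOREM *a) Let $X$ be any Hilbert space, let $\operatorname{Int}(Q)\neq\emptyset$, and assume (1.2). Then $\sum_k\|x^{k+1}-x^k\|<\infty$ for all weights and all initial points. The limit of $\{x^k\}$ belongs to each $Q_i$ for which $\sum_k\lambda_kw_k(i)=\infty$. In particular, it belongs to $Q$ if the procedure is almost simultaneous and $\liminf\lambda_k>0$.*

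*b) If (1.2) fails, then some almost simultaneous procedure with these relaxation parameters generates an unbounded sequence for the sets $Q_1=[-1,1]$ and $Q_2=\mathbb R$.*

*Proof* (a) Let $Q$ contain the closed ball with center $z$ and radius $r>0$. By (2.1), $\langle u_i(x),P_ix-z\rangle\ge r\|u_i(x)\|$. Put

$$R_k=\|x^k-z\|,\qquad s_k=\sum_iw_k(i)\|u_i(x^k)\|\le R_k .$$

Since $\|g_{w_k}(x^k)\|^2\le s_k^2\le f_{w_k}(x^k)$, formula (2.2) gives

$$R_{k+1}^2\le R_k^2+\lambda_ks_k\big((\lambda_k-2)s_k-2r\big).\tag{4.2}$$

Suppose that $R_{k+1}>R_k$. Then $(\lambda_k-2)s_k>2r$, so $\mu_k=\lambda_k-1$ and $\mu_kR_k>r$. Moreover, we may replace $s_k$ by $R_k$ in (4.2), obtaining

$$R_{k+1}^2\le\mu_k^2R_k^2-2\lambda_krR_k\le(\mu_kR_k-r)^2 .$$

By Proposition 2.5, $\{R_k\}$ is bounded and $\limsup\lambda_k\le2$. Hence $(\lambda_k-2)s_k\le r$ for large $k$, and (4.2) yields $\sum_k\lambda_ks_k<\infty$.

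As $\|x^{k+1}-x^k\|\le\lambda_ks_k$, the sequence has finite length and converges. If its limit is outside $Q_i$, then $\|u_i(x^k)\|$ has a positive limit, which forces $\sum_k\lambda_kw_k(i)<\infty$.

b) Choose $k_1<k_2<\cdots$ for which the series (1.2) converges. Infinitely many of the $\mu_{k_n}$ exceed 1. Deleting the other indices preserves convergence, so we may assume that $\lambda_{k_n}>2$ for all $n$.

Choose $n_1<n_2<\cdots$ such that the tail of the series starting at $n_j$ is at most $4^{-j}$. Put $\nu_n=\mu_{k_n}/2$ if $n$ is one of the $n_j$, and $\nu_n=\mu_{k_n}$ otherwise. Then

$$B=\sum_n(\nu_1\cdots\nu_n)^{-1}<\infty .$$

Use the weights $(3/4,1/4)$ at the steps $k_{n_j}$, the weights $(1,0)$ at the other steps $k_n$, and $(0,1)$ at all remaining steps. This procedure is almost simultaneous, it moves only at the steps $k_n$, and $\lambda_{k_n}w_{k_n}(1)-1\ge\nu_n$. The distances $d_n=d(x^{k_n},Q_1)$ therefore satisfy $d_{n+1}\ge\nu_nd_n-2$. It follows that

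$$d_{n+1}\ge\nu_1\cdots\nu_n(d_1-2B),$$

which tends to infinity when $d_1>2B$. ■

If $\lambda_k\le2+1/(k+1)$, then $\mu_{k_1}\cdots\mu_{k_n}\le n+1$, so (1.2) holds. If $\lambda_k=2+\gamma/(k+1)$ with $\gamma>1$, then $\mu_0\cdots\mu_{n-1}$ grows like $n^\gamma$, so (1.2) fails.

**4.6** It was shown in [5, 4.7] that $\lambda_k=2$ can cause oscillation when the sets lie in a common plane. For weights bounded away from zero, a common hyperplane turns out to be the only obstruction. Recall that the *recession cone* of $Q_i$ is $K_i=\{v\mid Q_i+v\subseteq Q_i\}$.

THEOREM *Let $X$ be finite-dimensional, and fix $\alpha\in\,]0,2[$ and $\omega\in\,]0,1/|I|]$. Consider all BIP procedures with $\lambda_k\ge\alpha$ and $w_k(i)\ge\omega$ for all $k$ and $i$, with arbitrary initial points.*

*a) All those satisfying (1.2) converge to points of $Q$ if and only if no hyperplane contains $\bigcup_iQ_i$.*

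*b) There is $\beta>2$ such that all those with $\sup_k\lambda_k\le\beta$ converge to points of $Q$ if and only if $\bigcup_iK_i$ spans $X$.*

*Proof* Translate so that $0\in Q$. We first prove both "if" statements.

Choose a basis $\{p_j\}$ of $X$ with $\|p_j\|\le1$, where $p_j\in Q_{i_j}$ in case (a) and $p_j\in K_{i_j}$ in case (b). There is $\sigma\in\,]0,1]$ with $\max_j|\langle v,p_j\rangle|\ge\sigma\|v\|$ for all $v$. Let $\varphi(t)=\min\{t,t^2\}$ in case (a), and $\varphi(t)=t^2$ in case (b).

Write $u_i^k=u_i(x^k)$, $g^k=g_{w_k}(x^k)$ and $D_k=\max_i\|u_i^k\|$. By (2.2) and (2.3),

$$\|x^{k+1}\|^2=\|x^k\|^2+(\mu_k^2-1)\|g^k\|^2-\Delta_k,$$

where

$$\Delta_k=2\lambda_k\sum_iw_k(i)\big(\langle u_i^k,P_ix^k\rangle+\|u_i^k-g^k\|^2\big)+\lambda_k\max\{0,2-\lambda_k\}\|g^k\|^2 .$$

All terms of $\Delta_k$ are nonnegative.

Let $\eta\in\,]0,1]$ be small, and suppose that $\lambda_k\le2+\eta$. In case (a) this holds for large $k$, and in case (b) we shall take $\beta\le2+\eta$. Then $D_{k+1}\le4D_k$. Call step $k$ *weak* if $\Delta_k<\eta\varphi(D_k)$. At a weak step,

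$$\|u_i^k-g^k\|=O(\sqrt\eta)D_k,\qquad|\lambda_k-2|=O(\eta),\qquad\langle u_{i_j}^k,p_j\rangle\le O(\eta)D_k.\tag{4.3}$$

Here and below the implied constants depend only on $\alpha,\omega,\sigma$. The second estimate uses $\|g^k\|\ge(1-O(\sqrt\eta))D_k$, which follows from the first. For the third, (2.1) bounds $\langle u^k_{i_j},p_j\rangle$ by $\langle u^k_{i_j},P_{i_j}x^k\rangle$ in case (a), and by 0 in case (b).

We claim that, for $\eta$ small enough,

$$D_{k+1}\le(1-\sigma^2/8)D_k\quad\text{whenever steps $k$ and $k+1$ are both weak.}\tag{4.4}$$

Suppose not, and take $i$ with $\|u_i^{k+1}\|=D_{k+1}$. By (4.3), the vector $v=x^{k+1}-P_ix^k=u_i^k-\lambda_kg^k$ is within $O(\sqrt\eta)D_k$ of $-g^k$. By (2.1),

$$\|u_i^{k+1}-v\|^2\le\|v\|^2-D_{k+1}^2\le\big(\sigma^2/4+O(\sqrt\eta)\big)D_k^2 .$$

Since step $k+1$ is weak, every $u_l^{k+1}$ is then within $(\sigma/2+O(\sqrt\eta))D_k$ of $-g^k$. The third estimate in (4.3), used at both steps, gives $|\langle g^k,p_j\rangle|\le(\sigma/2+O(\sqrt\eta))D_k$ for all $j$. For small $\eta$ this contradicts the choice of $\sigma$. We fix such an $\eta$.

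Let $M_k=\|x^k\|^2+\eta\varphi(D_k)/32$ if step $k$ is weak, and $M_k=\|x^k\|^2$ otherwise. With $c=\eta\sigma^2/256$ we have

$$M_{k+1}\le M_k+(\mu_k^2-1)D_k^2-c\,\varphi(D_k).\tag{4.5}$$

If step $k$ is not weak, this follows from $\varphi(D_{k+1})\le16\varphi(D_k)$. If step $k$ is weak and step $k+1$ is not, it is immediate. If both are weak, it follows from (4.4).

In case (b), choose $\beta\in\,]2,2+\eta]$ with $\beta(\beta-2)\le c/2$. Then $\{M_k\}$ is nonincreasing and $\sum_kD_k^2<\infty$.

In case (a), $\mu_k^2-1\le c/2$ for large $k$. For such $k$, an increase of $M_k$ requires $D_k>1$ and $(\mu_k^2-1)D_k>c$. Since $D_k\le R_k:=\sqrt{M_k}$ and $\mu_k\le2$, it then follows that

$$R_{k+1}^2\le\mu_k^2R_k^2-cR_k\le(\mu_kR_k-c/4)^2,\qquad\mu_kR_k>c/4 .$$

By Proposition 2.5, $\{R_k\}$ is bounded, and hence so is $\{D_k\}$. As $\mu_k\to1$, inequality (4.5) again gives $\sum_kD_k^2<\infty$. In both cases Proposition 2.4 applies.

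We turn to the converses. If all the sets are orthogonal to some $e\ne0$, then $\lambda_k=2$ and $x^0=e$ give $x^k=(-1)^ke$, as in [5, 4.7]. This completes (a).

For (b), suppose that $V=\operatorname{span}\bigcup_iK_i\ne X$. Take equal weights and a constant parameter $\lambda>2$. Let $T$ and $T_\infty$ be the transfer operators of the sets $Q_i$ and of the cones $K_i$, respectively. For $y\in V$ and $e\perp V$,

$$T_\infty(y+e)=T_\infty y+(1-\lambda)e,\qquad T_\infty y\in V .$$

The first part of the proof applies to the cones within $V$. For all $\lambda$ close enough to 2, the monotonicity of $M_k$ therefore gives $\|T_\infty^ny\|\le2\|y\|$ for all $n$ and all $y\in V$. Fix such a $\lambda$, and then an $n$ with $(\lambda-1)^n\ge4$.

As $t\to\infty$, the sets $Q_i/t$ decrease to $K_i$. Their projections $x\mapsto P_i(tx)/t$ thus converge pointwise to the projection onto $K_i$. Being nonexpansive, they converge uniformly on bounded sets. Consequently $\|T^nx-T_\infty^nx\|\le\|x\|/2$ when $\|x\|$ is large.

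If $\|y\|\le\|e\|$ and $\|e\|$ is large, the components of $T^n(y+e)=y'+e'$ therefore satisfy $\|y'\|\le3\|e\|\le\|e'\|$. Repeating this shows that the orbit is unbounded. Since $\lambda$ can be arbitrarily close to 2, no $\beta>2$ has the stated property. ■

## 5. PRACTICAL CONSIDERATIONS

**5.1** For a consistent system of linear inequalities with fixed positive weights, Theorem 4.1 allows the parameters to vary freely in any compact subinterval of $]0,3[$. No knowledge of the matrix is needed. If $\rho(w)$ is known, the interval becomes $]0,3/\rho(w)[$. For the three inequalities in [5, 4.6], one finds $\rho(w)\approx0.542$. The bound for that problem is then about $5.54$, compared with $3.69$ from the classical spectral estimate.

**5.2** In this setting the larger range preserves linear convergence. Put $\rho=\rho(w)$. By Hoffman's error bound [12], there is $h>0$ with $f_w(x)\ge h\rho\,d^2(x,Q)$ for all $x$. Let $M(x)$ be the minimum of (3.1) over $z\in Q$. Then (3.2) and (3.4) give

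$$\tfrac78\rho\,d^2(x,Q)\le M(x)\le(3+1/h)f_w(x).$$

With $c=\inf_kc(\rho\lambda_k)>0$, Theorem 3.2 yields

$$d^2(x^k,Q)\le\frac8{7\rho}\Big(1-\frac{ch}{1+3h}\Big)^kM(x^0).$$

**5.3** For linear inequalities, Theorem 4.1 and Example 4.2 determine the best bound on the product $\lambda\rho(w)$. They do not determine the best bound on $\lambda$ alone that is valid for all consistent systems with fixed positive weights. That bound is at least 3. It is at most 4, because two opposite half-lines with equal weights give $\mathbf T_w^4x=-x$. Its exact value is left open.
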